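# When one scalarization suffices for vector Wolfe and Mond-Weir strong duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strong duality theorem of Boţ and Grad for Wolfe and Mond-Weir type duals of convex vector optimization problems uses regularity conditions that act on every strictly positive linear scalarization. We show that a local condition on one arbitrarily chosen such scalarization is enough, provided that the ordering cone has a weakly compact base and the scalarizations obey the conjugate sum rule. This rule is automatic for finite dimensional decision and perturbation spaces. It also holds in Fréchet spaces when the objective and perturbation functions are lower semicontinuous and their domains have closed affine hulls. If, in addition, the image space is finite dimensional, our condition is necessary and sufficient for strong duality at the given point under all linear perturbations of the objective. For finitely many variables we obtain results without a compact base, too. Examples show that the hypotheses on the cone and on the affine hulls cannot be omitted.

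**Keywords.** Wolfe duality, Mond-Weir duality, vector duality, regularity conditions, linear scalarization

**AMS subject classification.** 49N15, 90C25, 90C29

## 1 Introduction and preliminaries

Boţ and Grad [2] used perturbation functions to construct Wolfe and Mond-Weir type duals for general vector optimization problems. Their strong duality statement [2, Theorem 4] needs a continuity or interiority type condition, or else a closedness type condition for every strictly positive weight. Further duals of this kind were studied in [8, 9], to our knowledge under conditions of the same type. In the scalar case, closedness characterizes stable strong duality [5], and subdifferential formulae play this role when a primal solution is given (see [3] and also [1]). For weakly efficient solutions, [7] gives characterizations through epigraphs of vector conjugates, which involve all continuous linear operators. We know of no earlier result that reduces the question to a single scalarization fixed in advance.

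We prove that, under a sum rule, regularity passes from one weight to all weights comparable with it (Theorem 1). This leads to a strong duality statement that contains [2, Theorem 4] in its full generality and applies to more problems (Theorem 2). The tested weight need not be related to the solution under consideration. For closed cones in finite dimensional image spaces, and under the same sum rule, the resulting condition is the weakest one that secures strong duality for all linear perturbations of the objective (Theorem 3).

Throughout, $X$, $Y$, $Z$ and $V$ are separated locally convex spaces, and their duals carry the weak* topologies. The space $V$ is ordered by a nontrivial pointed convex cone $K$, and $V^\bullet=V\cup\{\infty_K\}$. We call the elements of the dual cone $K^*$ *weights* and put
$$K^{*0}=\{v\in K^*:\langle v,k\rangle>0\ \ \forall k\in K\setminus\{0\}\}.$$
For $H:Z\to V^\bullet$ and $v\in K^*$, including $v=0$, the function $(vH)$ equals $\langle v,H(\cdot)\rangle$ on $\operatorname{dom}H=H^{-1}(V)$ and $+\infty$ elsewhere. It is proper and convex when $H$ is proper and $K$-convex. The symbols $\varphi^*$, $\partial\varphi$, $\operatorname{epi}$, $\operatorname{lin}$, $\operatorname{aff}$, $\operatorname{cone}$, $\operatorname{ri}$, $\delta_U$ and $\Pr$ have their usual meaning in convex analysis.

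We use the following sum rule [13, Theorem 2.8.7]. Let $\varphi,\psi$ be proper convex functions on $Z$ whose domains intersect. Suppose that $\psi$ is continuous at a point of this intersection, or that $Z$ is a Fréchet space, both functions are lower semicontinuous and $\operatorname{cone}(\operatorname{dom}\varphi-\operatorname{dom}\psi)$ is a closed linear subspace. Then
$$\operatorname{epi}(\varphi+\psi)^*=\operatorname{epi}\varphi^*+\operatorname{epi}\psi^*.\tag{1}$$
The inclusion "$\supseteq$" always holds, and (1) implies $\partial(\varphi+\psi)=\partial\varphi+\partial\psi$.

## 2 General Wolfe and Mond-Weir type strong duality via one weight

Let $\Phi:X\times Y\to V^\bullet$ be $K$-convex with $F=\Phi(\cdot,0)$ proper. These assumptions hold for the whole section. The primal problem is
$$(PVG)\qquad \operatorname*{Min}_{x\in X}F(x).$$
A weight $v\in K^{*0}$ *supports* $\bar x$ if $\bar x$ minimizes $(vF)$. A point is *properly efficient* if some $v\in K^{*0}$ supports it. The Wolfe type dual from [2] is
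$$(DVG_W)\qquad \operatorname*{Max}_{(v,y^*,u,y,r)}\Big\{\Phi(u,y)-\frac{\langle y^*,y\rangle}{\langle v,r\rangle}r:\ v\in K^{*0},\ r\in K\setminus\{0\},\ (0,y^*)\in\partial(v\Phi)(u,y)\Big\}.$$
Fixing $r$ and requiring $\langle v,r\rangle=1$ gives $(DVG_{W^r})$. Fixing $y=0$ and dropping $r$ gives the Mond-Weir type dual $(DVG_M)$. A feasible point of a dual, with objective value $d$, is *efficient* if that dual takes no value in $d+(K\setminus\{0\})$.

**Definition 1.** *Strong duality holds at* $\bar x\in\operatorname{dom}F$ if for every $r\in K\setminus\{0\}$ there are $v\in K^{*0}$ and $y^*\in Y^*$ such that $(v,y^*,\bar x,0,r)$, $(v,y^*,\bar x,0)$ and $(v,y^*,\bar x)$ are efficient to $(DVG_W)$, $(DVG_{W^r})$ and $(DVG_M)$, respectively. All three then have the objective value $F(\bar x)$.

By [2, Theorem 4], strong duality holds at every properly efficient solution under each of the following conditions.

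- $(RC_1^\Phi)$: $\Phi(x',\cdot)$ is continuous at $0$ for some $x'\in\operatorname{dom}F$.
- $(RC_2^\Phi)$: $X,Y$ are Fréchet spaces, $\Phi$ is $K$-lower semicontinuous and $\operatorname{cone}(\Pr_Y(\operatorname{dom}\Phi))$ is a closed linear subspace.
- $(RC_3^\Phi)$: $\Pr_Y(\operatorname{dom}\Phi)$ is finite dimensional and has $0$ in its relative interior.
- $(RC_4^\Phi)$: $\Phi$ is $K$-lower semicontinuous and, for all $v\in K^{*0}$,

$$(CL_v)\qquad (v\Phi)\text{ is lower semicontinuous and }\Pr\nolimits_{X^*\times\mathbb R}(\operatorname{epi}(v\Phi)^*)\text{ is closed.}$$

For $v\in K^{*0}$, each of $(RC_1^\Phi)$, $(RC_2^\Phi)$, $(RC_3^\Phi)$ and $(CL_v)$ implies (see [4, Section 3.2] and [13, Theorem 2.7.1])
$$\operatorname{epi}(vF)^*=\Pr\nolimits_{X^*\times\mathbb R}(\operatorname{epi}(v\Phi)^*).\tag{2}$$

For a given $\bar x\in\operatorname{dom}F$ and $v\in K^*$ we write
$$P(v)=\Pr\nolimits_{X^*}\big(\partial(v\Phi)(\bar x,0)\big),\qquad D(v)=\partial(vF)(\bar x).$$
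Always $P(v)\subseteq D(v)$. Moreover, $P(\lambda v)=\lambda P(v)$ for $\lambda>0$ and $P(v)+P(w)\subseteq P(v+w)$, and likewise for $D$.

**Definition 2.** A weight $v\in K^*$ is *regular at* $\bar x$ if $P(v)=D(v)$.

If (2) holds, then $v$ is regular at every $\bar x\in\operatorname{dom}F$. To see this, apply (2) to $(x^*,\langle x^*,\bar x\rangle-(vF)(\bar x))$ for $x^*\in D(v)$. The next statement isolates the argument used in [2] and adds its converse.

**Proposition 1.** *For $\bar x\in\operatorname{dom}F$ the following are equivalent:*

*(a) strong duality holds at $\bar x$;*

*(b) $F(\bar x)$ is the objective value of a feasible point of $(DVG_W)$;*

*(c) $0\in P(v)$ for some $v\in K^{*0}$.*

**Proof.** Clearly (a) implies (b). If $(v,y^*,u,y,r)$ is feasible to $(DVG_W)$ with value $d$, then
$$\langle v,d\rangle=(v\Phi)(u,y)-\langle y^*,y\rangle\le(v\Phi)(x',y')-\langle y^*,y'\rangle\quad\forall(x',y')\in X\times Y.\tag{3}$$
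For $d=F(\bar x)$ this means $(0,y^*)\in\partial(v\Phi)(\bar x,0)$, so (b) implies (c).

Under (c), take $(0,y^*)\in\partial(v\Phi)(\bar x,0)$ and rescale $(v,y^*)$ so that $\langle v,r\rangle=1$. The three points in Definition 1 are then feasible. Every value $d$ of the three duals is a value of $(DVG_W)$, and (3) at $(\bar x,0)$ excludes $d-F(\bar x)\in K\setminus\{0\}$. Hence (a) holds. □

**Definition 3.** Let $W\subseteq K^*$ be nonempty and closed under addition and multiplication by positive scalars.

(a) $W$ is a *cone of comparable weights* if $W\subseteq K^{*0}$ and for all $v,w\in W$ there is an $\varepsilon>0$ with $w-\varepsilon v\in W$. Every smaller $\varepsilon>0$ then works, too.

(b) A proper $K$-convex function $H:Z\to V^\bullet$ *splits on* $W$ if (1) holds for $\varphi=(vH)$ and $\psi=(wH)$ whenever $v,w\in W$.

(c) A map $M$ from $W$ to the subsets of a real vector space is *additive* if $M(v+w)=M(v)+M(w)$ and $M(\lambda v)=\lambda M(v)$ for all $v,w\in W$ and $\lambda>0$. Its values are then convex.

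**Remark 1.** For $w\in K^{*0}$, the ray $\{\lambda w:\lambda>0\}$ is a cone of comparable weights. So is the part of $w$ in the sense of Thompson [12],
$$[w]=\{v\in V^*:\ v-\varepsilon w\in K^*\text{ and }w-\varepsilon v\in K^*\text{ for some }\varepsilon>0\}.$$
If $K$ has a weakly compact base, then $K^{*0}$ itself is a cone of comparable weights, since each of its elements has a positive minimum and a finite maximum on the base. This covers all closed $K$ in finite dimensional spaces, where $K^{*0}=\operatorname{int}K^*$, and closed cones with a closed bounded base in reflexive Banach spaces.

All scalarizations of a vector function have the same domain. For this reason, splitting holds under mild assumptions.

**Proposition 2.** *With $H$ and $W$ as in Definition 3(b), $H$ splits on $W$ in each of the following cases:*

*(a) $W$ is a ray;*

*(b) for each $v\in W$, the restriction of $(vH)$ to $\operatorname{aff}(\operatorname{dom}H)$ is continuous at a point of $\operatorname{dom}H$;*

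*(c) $\operatorname{dom}H$ is finite dimensional;*

*(d) $Z$ is a Fréchet space, $\operatorname{aff}(\operatorname{dom}H)$ is closed and $(vH)$ is lower semicontinuous for all $v\in W$.*

**Proof.** Case (a) follows from the convexity of $\operatorname{epi}\varphi^*$ and from $\operatorname{epi}(\lambda\varphi)^*=\lambda\operatorname{epi}\varphi^*$ for $\lambda>0$.

For the other cases, translate so that $0\in\operatorname{dom}H$, and put $L=\operatorname{lin}(\operatorname{dom}H)$. Under (b), formula (1) holds in the space $L$. Given $(z^*,t)\in\operatorname{epi}((v+w)H)^*$, decompose $(z^*|_L,t)$ accordingly. Extend the first functional to some $z_1^*\in Z^*$ by the Hahn-Banach theorem, and extend the second one by $z^*-z_1^*$. The conjugates depend only on restrictions to $L$, so (1) holds in $Z$. Case (c) is contained in (b).

Finally, $\operatorname{dom}H-\operatorname{dom}H$ is convex and symmetric, so its conical hull is $L$. This gives (d). □

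The transfer of regularity rests on an algebraic fact. Unlike Rådström's cancellation law [11], it needs neither boundedness nor closedness.

**Lemma 1.** *Let $P$ and $D$ be any additive maps on a cone $W$ of comparable weights, with $P(v)\subseteq D(v)$ for all $v\in W$. If $P(w)=D(w)$ for one $w\in W$, then $P=D$.*

**Proof.** Let $v\in W$. After rescaling $w$ we have $v-w\in W$. Choose $n\in\mathbb N$ so large that $q=(v-w)/n$ satisfies $w-q\in W$. Then
$$D(q)+P(w)=D(q)+P(w-q)+P(q)\subseteq D(w)+P(q)=P(w)+P(q).\tag{4}$$
As $v=w+nq$, the set $D(v)$ is the sum of $D(w)=P(w)$ and $n$ copies of $D(q)$. By (4), these copies can be replaced one at a time by $P(q)$. Thus $D(v)\subseteq P(w)+P(q)+\dots+P(q)=P(v)$. □

**Theorem 1.** *Let $\Phi$ and $F$ split on a cone $W$ of comparable weights.*

*(a) If one weight in $W$ is regular at $\bar x\in\operatorname{dom}F$, then all weights in $W$ are regular at $\bar x$.*

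*(b) If $(CL_w)$ holds for one $w\in W$, then for every $v\in W$ formula (2) holds and $\Pr_{X^*\times\mathbb R}(\operatorname{epi}(v\Phi)^*)$ is closed.*

**Proof.** Splitting and the linearity of projections make $P$ and $D$ additive on $W$, so Lemma 1 gives (a). Both sides of (2) are also additive in $v$. The right side is always contained in the left side, and they coincide at $w$. By Lemma 1 they coincide on $W$, and the left side is closed. □

When $V$ is infinite dimensional, a supporting weight may fail to be comparable with any regular one. For finitely many variables it can then often be exchanged for a better one. The idea is akin to the change to an equivalent measure in the Dalang-Morton-Willinger theorem [6].

**Lemma 2.** *Let $\bar x\in\operatorname{dom}F$ and let $L=\operatorname{lin}(\operatorname{dom}F-\bar x)$ be finite dimensional. Assume that $0\in D(v)$ and that $v=\sum_{n\ge1}v_n$ in the weak\* sense, with $v_n\in K^*$. Then there are $z_n\in D(v_n)$ and a linear subspace $Q\subseteq L^*$ containing all $z_n|_L$ with the following property. Every $z\in X^*$ with $z|_L\in Q$ is a finite sum*
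$$z=z'+\sum_n\mu_nz_n,\qquad z'\in D(0),\quad\mu_n\ge0.$$

**Proof.** The remainders $\rho_m=v-v_1-\dots-v_m$ lie in $K^*$ and tend to $0$. By Proposition 2(c), $D(\rho_{m-1})=D(v_m)+D(\rho_m)$. Starting from $0\in D(\rho_0)$, we can thus choose $z_m\in D(v_m)$ recursively so that $t_m=-(z_1+\dots+z_m)\in D(\rho_m)$. For $x\in\operatorname{dom}F$,
$$\langle\rho_m-v,F(x)-F(\bar x)\rangle\le\langle t_m,x-\bar x\rangle\le\langle\rho_m,F(x)-F(\bar x)\rangle.$$
Hence $(t_m|_L)$ is bounded, and a subsequence converges to $z_0|_L$ for some $z_0\in X^*$. The right inequality gives $z_0\in D(0)$.

Let $Q$ be the convex cone generated by the $z_n|_L$, $n\ge0$. Along the subsequence, $z_0+z_1+\dots+z_m\to0$ on $L$. So, if $d\in L$ satisfies $\langle z_n,d\rangle\ge0$ for all $n\ge0$, then all these numbers vanish. The cone $Q$ therefore lies in no closed half-space of its linear hull, and by finite dimensionality it equals that hull. The representation follows, because $D(0)$ is a convex cone containing $z_0$ and all functionals that vanish on $L$. □

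We can now give the strong duality statement.

**Theorem 2.** *Let $\bar x$ be a properly efficient solution to $(PVG)$, supported by $v\in K^{*0}$. Strong duality holds at $\bar x$ under each of the following conditions.*

*(i) The weight $v$ belongs to a cone of comparable weights on which $\Phi$ and $F$ split and which contains a weight regular at $\bar x$.*

*(ii) The spaces $X,Y,V$ are normed, $\operatorname{dom}F$ is finite dimensional, and $v$ is the weak\* sum of a series of weights $v_n\in K^*$ that are regular at $\bar x$.*

*(iii) The space $V$ is $L^p$ over a $\sigma$-finite measure space, $1\le p<\infty$, with its usual positive cone $K$. Moreover, $\operatorname{dom}F$ is finite dimensional, $\bar x\in\operatorname{ri}(\operatorname{dom}F)$, $\Phi$ splits on $K^{*0}$, and some $w\in K^{*0}$ is regular at $\bar x$.*

**Proof.** We verify Proposition 1(c).

(i) By Theorem 1, $0\in D(v)=P(v)$.

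(ii) Take $L$, $z_n$ and $Q$ from Lemma 2. By regularity there are $y_n^*$ with $(z_n,y_n^*)\in\partial(v_n\Phi)(\bar x,0)$. Choose $\lambda_n>0$ with $\sum_n\lambda_n(\|v_n\|+\|z_n\|+\|y_n^*\|)<\infty$, and put
$$(w,z,y^*)=\sum_n\lambda_n(v_n,z_n,y_n^*).$$
For each $k\in K\setminus\{0\}$ some $\langle v_n,k\rangle$ is positive, so $w\in K^{*0}$. Summing the subgradient inequalities on $\operatorname{dom}\Phi$ gives $z\in P(w)$.

Since $z|_L\in Q$, Lemma 2 yields a finite representation $-z-z_1=z'+\sum_n\mu_nz_n$. Here $z_1+z'\in D(v_1)+D(0)\subseteq D(v_1)=P(v_1)$. Consequently,
$$0=z+(z_1+z')+\sum_n\mu_nz_n\in P\Big(w+v_1+\sum_n\mu_nv_n\Big),$$
and this weight belongs to $K^{*0}$.

(iii) The weights $v$ and $w$ are almost everywhere positive functions. For $j\in\mathbb Z$, let $v_j$ equal $v$ on $\{2^jw\le v<2^{j+1}w\}$ and $0$ elsewhere. By dominated convergence, the series $v=\sum_jv_j$ and $w'=\sum_j2^{-j}v_j$ converge in the weak* sense in any order. Moreover, $w\le w'\le2w$.

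Take $L$, $z_j$ and $Q$ from Lemma 2 and put $s_m=\sum_{|j|\le m}2^{-j}z_j$. Then
$$\limsup_{m\to\infty}\,\langle s_m,x-\bar x\rangle\le\langle w',F(x)-F(\bar x)\rangle\quad\forall x\in\operatorname{dom}F.$$
As $\operatorname{cone}(\operatorname{dom}F-\bar x)=L$, the sequence $(s_m|_L)$ is bounded. Extending one of its cluster points to $X$, we get $z\in D(w')$ with $z|_L\in Q$.

Writing $-z$ as in Lemma 2 gives $0\in D(w'')$, where $w''=w'+\sum_j\mu_jv_j$ and the sum is finite. Thus $w\le w''\le cw$ for some constant $c$, so $w''\in[w]$. Both $\Phi$ and $F$ split on $[w]$, and Theorem 1 yields $0\in P(w'')$. □

**Corollary 1.** *Let $K$ have a weakly compact base, and let $\Phi$ and $F$ split on $K^{*0}$. If $(CL_w)$ holds for one $w\in K^{*0}$, or merely if one $w\in K^{*0}$ is regular at all properly efficient solutions, then strong duality holds at every properly efficient solution.*

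**Proof.** Combine Remark 1 and Theorem 2(i). □

**Remark 2.** Each of $(RC_1^\Phi)$–$(RC_4^\Phi)$ makes all weights in $K^{*0}$ regular. So [2, Theorem 4] follows from Theorem 2(i) by taking the ray through $v$, where splitting is automatic. For $V=\ell^p$, $1\le p<\infty$, with the usual order, the requirement on $v$ in (ii) is met as soon as each coordinate functional is regular. No summability of the corresponding multipliers is needed.

The next example shows that Theorem 2 is a strict extension, and that the supporting weight may have to be changed.

**Example 1.** Let $X=Y=\mathbb R$, $V=\ell^2$, $K=\ell^2_+$ and
$$\Phi(x,y)=\big(2^{-n}(x-(-1)^n)^2-\min\{y,1/n\}\big)_{n\ge1}\quad\text{for }y\ge0,$$
with $\Phi(x,y)=\infty_K$ otherwise. The properly efficient solutions form the interval $(-1,1)$. For $v=(v_n)\in K^{*0}$, the right derivative of $(v\Phi)(x,\cdot)$ at $0$ is $-\sum_nv_n$. As the variables are separated, summable weights are regular everywhere, while $P(v)=\emptyset\ne D(v)$ for all the others.

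Hence none of $(RC_1^\Phi)$–$(RC_4^\Phi)$ holds. Nevertheless, Theorem 2(iii) gives strong duality on $(-1,1)$.

We turn to necessity. The difficulty is that strong duality may be attained with any weight, so a single linear perturbation has to exclude all weights at once. The total order used below comes from the classical separation by maximal convex sets (cf. [10]).

**Lemma 3.** *Let $V$ be finite dimensional, $K$ closed and $W=K^{*0}$. Let $P\ne D$ be any additive maps from $W$ to the subsets of a real vector space $E$, with $P(v)\subseteq D(v)$ for all $v\in W$. Then there is a linear map $\Lambda:V^*\to E$ such that $\Lambda v\in D(v)$ for some $v\in W$, but $\Lambda v\notin P(v)$ for all $v\in W$.*

**Proof.** *Step 1: local linear selections.* We claim that for any $p,q\in W$ there is a basis $e_1,\dots,e_k\in W$ of $V^*$ in which $p$ and $q$ have positive coordinates. This is clear for $k=1$. For $k\ge2$ it suffices to treat linearly independent $p,q$, since $W$ is open and dependent elements of $W$ are positive multiples of each other.

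Choose $\varepsilon\in(0,1)$ such that $e_1=p-\varepsilon q$ and $b=q-\varepsilon p$ lie in $W$. Complete them to a basis by $f_3,\dots,f_k$. For small $\eta>0$, the vectors
$$e_1,\qquad e_2=b-\eta\sum_{i\ge3}f_i,\qquad e_i=b+\eta f_i\quad(i\ge3)$$
form a basis contained in $W$. Now $b$ is the average of $e_2,\dots,e_k$, and both $p$ and $q$ are positive combinations of $e_1$ and $b$. This proves the claim.

If $M$ is additive, $p=\sum_ip_ie_i$ and $z\in M(p)$, then $z=\sum_ip_iz_i$ with $z_i\in M(e_i)$. Define a linear map $R$ by $Re_i=z_i$. Then $Rp=z$, and $Rv\in M(v)$ on an open subset of $W$ containing $p$ and $q$, namely wherever all coordinates of $v$ are positive.

*Step 2: normalization.* Take $v_0\in W$ and $z\in D(v_0)\setminus P(v_0)$. By Step 1 there is a linear $R_0$ with $R_0v_0=z$ and $R_0v\in D(v)$ on an open neighborhood $U_0\subseteq W$ of $v_0$. If $R_0v\notin P(v)$ for all $v\in W$, take $\Lambda=R_0$.

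Otherwise $R_0v_1\in P(v_1)$ for some $v_1\in W$. Step 1 then gives a linear $R_1$ with $R_1v_1=R_0v_1$ and $R_1v\in P(v)$ on an open set $U_1\subseteq W$ containing $v_0$ and $v_1$. Subtracting $R_1v$ from both $P(v)$ and $D(v)$ does not affect the assertion. With $G=R_0-R_1$ we may thus assume
$$0\in P(v)\text{ on }U_1,\qquad Gv\in D(v)\text{ on }U_0,\qquad Gv_1=0,\qquad Gv_0\notin P(v_0).$$
In particular, $G\ne0$.

*Step 3: separation.* The set $\{t(Gv_0-x):t>0,\ x\in P(v_0)\}$ is closed under addition and positive multiples and omits $0$. By Zorn's lemma it lies in a maximal set $O\subseteq E$ with these properties. If $x\ne0$ and $-x\notin O$, then $O\cup\{o+tx:o\in O\cup\{0\},\ t>0\}$ has these properties as well, so $x\in O$. Hence
$$x\prec x'\iff x'-x\in O$$
defines a total order compatible with the linear structure, and $x\prec Gv_0$ for all $x\in P(v_0)$.

Let $e$ be the largest of the vectors $\pm Gf$, where $f$ runs through a basis of $V^*$. Then $e\succ0$, and the range of $G$ lies in the convex cone $E_0=\{x\in E:x\preceq te\text{ for some }t\in\mathbb R\}$. On $E_0$ define
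$$\pi(x)=\inf\{t\in\mathbb R:x\preceq te\}\in[-\infty,+\infty).$$
We have $x\prec te$ for $t>\pi(x)$ and, by totality, $x\succ te$ for $t<\pi(x)$. It follows that $\pi$ is increasing, additive and positively homogeneous, with $\pi(te)=t$ for all real $t$. Thus $\gamma=\pi\circ G$ is a real-valued linear functional. It is nonzero because $e$ lies in the range of $G$.

*Step 4: the supremum of $\pi$ over $P(v)$ is linear in $v$.* Given $v\in W$, choose $\varepsilon>0$ with $v'=v_0-\varepsilon v\in U_1$. Then
$$\varepsilon P(v)\subseteq\varepsilon P(v)+P(v')=P(v_0).$$
Hence $\emptyset\ne P(v)\subseteq E_0$ and $\beta(v):=\sup\pi(P(v))\le\gamma(v_0)/\varepsilon$. The function $\beta:W\to[-\infty,+\infty)$ is additive, positively homogeneous and nonnegative on $U_1$. From $0\le\beta(v_0)=\varepsilon\beta(v)+\beta(v')$ we see that it is finite. It therefore extends to a linear functional on $V^*=W-W$.

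*Step 5: construction of $\Lambda$.* Since $\gamma\ne0$ and $\gamma(v_1)=0$, the functional $\gamma$ takes negative values on $U_1$. So $\gamma\ne\beta$. As $\gamma(v_0)\ge\beta(v_0)$ and $U_0$ is open, there is a $v_2\in U_0$ with $\gamma(v_2)>\beta(v_2)$. Choose $a\in K$ with $\langle v_2,a\rangle=1$ and set
$$\Lambda v=\beta(v)e+\langle v,a\rangle\big(Gv_2-\beta(v_2)e\big).$$
Then $\Lambda v_2=Gv_2\in D(v_2)$. For every $v\in W$, the vector $\Lambda v$ lies in the range of $G$ and
$$\pi(\Lambda v)=\beta(v)+\langle v,a\rangle\big(\gamma(v_2)-\beta(v_2)\big)>\beta(v).$$
Therefore $\Lambda v\notin P(v)$. □

For a continuous linear map $T:X\to V$, put $\Phi_T(x,y)=\Phi(x,y)-Tx$. We call $T$ *admissible for* $\bar x$ if $\bar x$ is properly efficient for the objective function $F-T$.

**Theorem 3.** *Let $V$ be finite dimensional and $K$ closed, and let $\Phi$ and $F$ split on $K^{*0}$. For $\bar x\in\operatorname{dom}F$ the following are equivalent:*

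*(i) some weight in $K^{*0}$ is regular at $\bar x$;*

*(ii) every weight in $K^{*0}$ is regular at $\bar x$;*

*(iii) for every $T$ admissible for $\bar x$, strong duality holds at $\bar x$ for $\Phi_T$;*

*(iv) for every $T$ admissible for $\bar x$, the Wolfe type dual built from $\Phi_T$ takes the value $F(\bar x)-T\bar x$.*

**Proof.** The equivalence of (i) and (ii) follows from Theorem 1, and that of (iii) and (iv) from Proposition 1.

Passing to $\Phi_T$ replaces $P(v)$ and $D(v)$ by $P(v)-T^*v$ and $D(v)-T^*v$. Thus $T$ is admissible exactly when $T^*v\in D(v)$ for some $v\in K^{*0}$. By Proposition 1, strong duality holds at $\bar x$ for $\Phi_T$ exactly when $T^*v\in P(v)$ for some $v\in K^{*0}$. So (ii) implies (iii).

If (ii) fails, take $\Lambda:V^*\to X^*$ from Lemma 3. As $V$ is finite dimensional, $\langle v,Tx\rangle=\langle\Lambda v,x\rangle$ defines a continuous linear $T$ with $T^*=\Lambda$. This $T$ is admissible and violates (iii). □

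The rest of this section concerns the hypotheses. Corollary 1 uses the base of $K$ only to ensure that $K^{*0}$ is a cone of comparable weights. For closed cones in Banach spaces, this is exactly the property needed.

**Proposition 3.** *Let $V$ be a Banach space and $K$ closed, and suppose that $K^{*0}\neq\emptyset$ is not a cone of comparable weights. Then there are a Banach space $X$ and a $K$-convex $\Phi:X\times\mathbb R\to V^\bullet$ such that $\Phi$ and $F$ split on $K^{*0}$, $(CL_w)$ holds for some $w\in K^{*0}$ and every point is properly efficient, but strong duality holds nowhere.*

**Proof.** There are $v,w\in K^{*0}$ with $w-\varepsilon v\notin K^{*0}$ for all $\varepsilon>0$. Since $K^*+\varepsilon v\subseteq K^{*0}$, also $w-2\varepsilon v\notin K^*$ for all $\varepsilon>0$. So we can choose $k_n\in K$, $n\ge1$, with $\langle v,k_n\rangle=1$ and $\langle w,k_n\rangle\le2^{-n}$. Put $\varepsilon_n=2^{-n}/\|k_n\|$, $X=\ker v$ and $\Phi(x,y)=x+H(y)$, where
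$$H(y)=-\sum_{n\ge1}\min\{y,\varepsilon_n\}k_n\quad\text{for }y\ge0$$
and $H(y)=\infty_K$ otherwise. The function $\Phi$ is $K$-convex and continuous on its closed domain. Both $\Phi$ and $F$ split by Proposition 2(b).

From $(wH)(y)\ge-y$ and $H(0)=0$ we get $\min(wH)^*=(wH)^*(-1)=0$. The projection in $(CL_w)$ is therefore the closed set $\{w|_X\}\times\mathbb R_+$.

As $F(x)=x$, every point is supported by the positive multiples of $v$ and by no other weight. But $(vH)(y)/y\to-\infty$ as $y\downarrow0$, so $P(v)=\emptyset$. Proposition 1 completes the proof. □

Next we show that, even for two objectives on Hilbert spaces, neither affine hull can be allowed to be nonclosed when Corollary 1 is applied through Proposition 2(d). In both examples $V=\mathbb R^2$, $K=\mathbb R^2_+$ and the components of $\Phi$ are lower semicontinuous.

**Example 2.** Let $X=\mathbb R\times\ell^2$, $Y=\mathbb R$ and $c=(n^{-1/2})_{n\ge1}$, so that $c_n\to0$ but $c\notin\ell^2$. For $t\in[-1,1]$ consider the nonempty closed convex set
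$$B_t=\{(s,b)\in\mathbb R\times\ell^2:\|b-tc\|_\infty\le s\}.$$
Its support function at $(\alpha,\xi)$ equals $t\sum_nc_n\xi_n$ if $\|\xi\|_1\le-\alpha$, and $+\infty$ otherwise. The upper estimate is immediate. For the lower one, take $s>0$ and large $m$, and test with $b_n=tc_n+s\operatorname{sgn}\xi_n$ for $n\le m$ and $b_n=0$ for $n>m$.

Let $\Phi_\pm$ be the support functions of the closed convex sets
$$\Sigma_\pm=\{(z,\eta)\in X\times\mathbb R:z\in B_{\pm1},\ \eta\le-\|z\|^2\}.$$
They equal $+\infty$ for $y<0$, and they reduce to the support functions of $B_{\pm1}$ for $y=0$. For $y>0$ they are bounded above by $\|x\|^2/(4y)$, hence continuous. They thus have a common domain, on which we put $\Phi=(\Phi_+,\Phi_-)$. Here $\operatorname{aff}(\operatorname{dom}\Phi)=X\times Y$, whereas $\operatorname{aff}(\operatorname{dom}F)=\mathbb R\times\ell^1$.

Let $v_1,v_2>0$ with $v_1+v_2=1$, and put $t=v_1-v_2$. By (1), the projection in $(CL_v)$ is $(v_1B_1+v_2B_{-1})\times\mathbb R_+$. We claim that
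$$v_1B_1+v_2B_{-1}=\{(s,b)\in B_t:s>0\}.\tag{5}$$
The inclusion "$\subseteq$" follows from the triangle inequality and $c\notin\ell^2$. Conversely, let $(s,b)\in B_t$ with $s>0$, and choose $m$ with $|b_n|+c_n\le s$ for $n>m$. Put $b_n^\pm=b_n+(\pm1-t)c_n$ for $n\le m$ and $b_n^\pm=b_n$ for $n>m$. Then $(s,b^\pm)\in B_{\pm1}$ and $b=v_1b^++v_2b^-$.

For $t\ne0$ the set (5) is all of $B_t$. So $(CL_v)$ holds for all $v\in K^{*0}$ outside the ray through $(1,1)$. Every point of $\operatorname{dom}F$ is supported by $(1,1)$. Yet (5) never contains $0$, so $(v\Phi)^*(0,\cdot)\equiv+\infty$ for all $v\in K^{*0}$, and all three duals are infeasible. Thus, without splitting, not even one ray of weights can in general be omitted from $(RC_4^\Phi)$.

**Example 3.** Let $X=\mathbb R$, $Y=\ell^2$ and $\Gamma=\{y\in\ell^2:|y_n|\le2^{-n}\ \forall n\}$. The function $\sigma(y)=\sum_ny_n$ is continuous on $\Gamma$. Put
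$$\Phi(x,y)=(x+\sigma(y),\,-2x-\sigma(y))\quad\text{for }y\in\Gamma,$$
and $\Phi(x,y)=\infty_K$ otherwise. This time $\operatorname{aff}(\operatorname{dom}F)$ is closed and $\operatorname{aff}(\operatorname{dom}\Phi)$ is not. Condition $(CL_w)$ holds for $w=(1,1)$, the projection being $\{-1\}\times\mathbb R_+$.

Every $x$ is supported exactly by the positive multiples of $v=(2,1)$. But $(0,y^*)\in\partial(v\Phi)(x,0)$ would force $y_n^*=1$ for all $n$, which is impossible in $\ell^2$. So strong duality holds nowhere.

## 3 Strong duality for unconstrained vector optimization problems

Let $f:X\to V^\bullet$ and $g:Y\to V^\bullet$ be proper and $K$-convex, and let $A:X\to Y$ be linear and continuous. The duals attached in [2] to
$$(PVA)\qquad\operatorname*{Min}_{x\in X}\,[f(x)+g(Ax)]$$
arise from $\Phi^A(x,y)=f(x)+g(Ax+y)$.

**Theorem 4.** *Let $V$ be finite dimensional and $K$ closed. Assume that $f$, $g$ and $f+g\circ A$ split on $K^{*0}$, which is automatic if $X$ and $Y$ are finite dimensional. Fix any $w\in K^{*0}$ and $\bar x\in\operatorname{dom}f\cap A^{-1}(\operatorname{dom}g)$. Then strong duality holds at $\bar x$ for $\Phi_T^A$, for every $T$ admissible for $\bar x$, if and only if*
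$$\partial\big((wf)+(wg)\circ A\big)(\bar x)=\partial(wf)(\bar x)+A^*\partial(wg)(A\bar x).$$

**Proof.** We have $(v\Phi^A)^*(x^*,y^*)=(vf)^*(x^*-A^*y^*)+(vg)^*(y^*)$. Hence $\operatorname{epi}(v\Phi^A)^*$ is the image of $\operatorname{epi}(vf)^*\times\operatorname{epi}(vg)^*$ under the linear map
$$((a,s),(b,t))\mapsto(a+A^*b,\,b,\,s+t),$$
so $\Phi^A$ splits. The same formula gives $P(w)=\partial(wf)(\bar x)+A^*\partial(wg)(A\bar x)$. Now apply Theorem 3. □

## 4 Strong duality for constrained vector optimization problems

Let $Y$ be ordered by a convex cone $C$ and let $S\subseteq X$ be convex. Let $f:X\to V^\bullet$ be proper and $K$-convex, and let $g:X\to Y^\bullet$ be proper and $C$-convex. Consider
$$(PVC)\qquad\operatorname*{Min}_{x\in\mathcal A}f(x),\qquad\mathcal A=\{x\in S:g(x)\in-C\},$$
and write $\mathcal L_{v,y^*}=(vf)+(y^*g)+\delta_S$. The vector Wolfe dual of Lagrange type from [2] maximizes
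$$f(u)+\frac{\langle y^*,g(u)\rangle}{\langle v,r\rangle}r$$
subject to $v\in K^{*0}$, $y^*\in C^*$, $r\in K\setminus\{0\}$ and $0\in\partial\mathcal L_{v,y^*}(u)$. The vector Mond-Weir dual of Lagrange type maximizes $f(u)$ subject to $v\in K^{*0}$, $y^*\in C^*$, $0\in\partial\mathcal L_{v,y^*}(u)$ and $(y^*g)(u)\ge0$. The latter is not an instance of $(DVG_M)$, but it obeys the same criterion.

The next statement assumes no semicontinuity and allows an arbitrary $Y$, so it includes semi-infinite problems.

**Theorem 5.** *Let $X$ and $V$ be finite dimensional and $K$ closed. Fix any $w\in K^{*0}$ and $\bar x\in\mathcal A\cap\operatorname{dom}f$. The following are equivalent:*

*(i) $\partial((wf)+\delta_{\mathcal A})(\bar x)=\bigcup\{\partial\mathcal L_{w,y^*}(\bar x):y^*\in C^*,\ (y^*g)(\bar x)=0\}$;*

*(ii) whenever $T:X\to V$ is linear and $\bar x$ is properly efficient for $f-T$ on $\mathcal A$, the corresponding Wolfe dual has an efficient solution with value $f(\bar x)-T\bar x$;*

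*(iii) the same holds for the Mond-Weir dual.*

**Proof.** Let $\Phi(x,y)=f(x)$ if $x\in S$ and $g(x)\in y-C$, and $\Phi(x,y)=\infty_K$ otherwise. This function is $K$-convex. One has $(v\Phi)^*(x^*,-y^*)=\mathcal L_{v,y^*}^*(x^*)$ for $y^*\in C^*$, and $(v\Phi)^*(x^*,-y^*)=+\infty$ for $y^*\notin C^*$.

Now $\mathcal L_{v+v',y^*}=\mathcal L_{v,y^*}+\mathcal L_{v',0}$, and both summands have the finite dimensional domain $\operatorname{dom}f\cap S\cap\operatorname{dom}g$. As in the proof of Proposition 2(c), they satisfy (1). Hence $\Phi$ splits on $K^{*0}$, and so does $F$ by Proposition 2(c).

By the formula for the conjugate and the Young-Fenchel inequality, the union in (i) is $P(w)$. So (i) says that $w$ is regular at $\bar x$. In view of Theorem 3 and Proposition 1, it remains to show that either dual has an efficient solution with value $f(\bar x)$ exactly when $0\in P(v)$ for some $v\in K^{*0}$. The same argument then applies to $f-T$.

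A feasible point of either dual, with value $d$, satisfies
$$\langle v,d\rangle\le\mathcal L_{v,y^*}(u)\le\mathcal L_{v,y^*}(\bar x)\le\langle v,f(\bar x)\rangle.\tag{6}$$
If $d=f(\bar x)$, equality holds throughout. Then $\bar x$ minimizes $\mathcal L_{v,y^*}$ and $(y^*g)(\bar x)=0$, so $0\in P(v)$. Conversely, $0\in P(v)$ provides feasible points of both duals with $u=\bar x$ and value $f(\bar x)$. They are efficient by (6). □

**Remark 3.** For $K=\mathbb R^k_+$ one may take $w=(1,\dots,1)^T$. Then (i) involves only the constraints and the sum $f_1+\dots+f_k$, which $\bar x$ need not minimize.

## 5 Conclusions and further challenges

When the objective and perturbation functions split, regularity is shared by all mutually comparable weights. For cones with a weakly compact base, the family of closedness conditions in [2, Theorem 4] can therefore be replaced by any one of its members, or by the weaker local subdifferential formula for one weight. In finite dimensional image spaces this formula characterizes strong duality at a point under all admissible linear perturbations. With finitely many variables and infinitely many objectives, exchanging the supporting weight gives strong duality in cases where all four conditions of [2] fail.

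Two questions remain open. Lemma 3 uses a finite basis of $V^*$, and we do not know whether the necessity part of Theorem 3 extends to all cones with a weakly compact base. It would also be of interest to determine the ordered spaces, other than $L^p$, for which Theorem 2(iii) remains true.
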